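# An Exact Rule for Removing Edges Across Overlapping Datasets, and the Limits of Efficient Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Structures learned from overlapping datasets can exclude edges between variables that were never measured together. Danks (2003) gave a sufficient condition for such removals and asked whether it is complete. The complete methods developed since then search over global graphs, with no polynomial bound on their running time. We replace Danks's condition by a weaker graphical one, and prove that it is necessary and sufficient given the information his rule uses. The resulting polynomial-time algorithm is sound for arbitrary overlaps. When any number of datasets are joined in a tree by single shared variables, it finds every removable edge, apart from an explicit class of "converging" pairs. These restrictions cannot be dropped unless P = NP. In particular, edge removal is coNP-complete for two datasets that share just one variable, even when one of the two local structures is fixed and has ten variables.

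## 1 INTRODUCTION

Different institutions often measure different parts of one causal system, and their records cannot be linked. Each can learn a graph over its own variables. We would like to know which edges these local graphs exclude from the graph over all of the variables.

Danks (2003) showed that they can exclude edges between variables that never occur together. His Theorem 2 says that an independence $Y \perp\!\!\!\perp W \mid \mathbf S$ passes from $W$ to every variable with a directed path to $W$ that avoids $\mathbf S$. Combined with his other theorems, it gives the removal step of his ION algorithm: if $\mathbf S$ contains no potential ancestor of $W$, delete the edges between $Y$ and the definite ancestors of $W$, in whichever dataset they occur. He left open whether this step finds every removable edge.

We consider datasets $D_1,\dots,D_n$ over variable sets $\mathbf V_1,\dots,\mathbf V_n$, with union $\mathbf V$. The data are Markov and faithful to one finite directed acyclic graph (DAG), which may have hidden vertices outside $\mathbf V$. There is no selection bias, and the local learning is correct. A *global model* is a DAG whose d-separations within each $\mathbf V_i$ are exactly the independencies of $D_i$.

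Two variables are *adjacent relative to* a set $\mathbf O$ if no subset of the other variables in $\mathbf O$ d-separates them. The edge $X - Y$ is *removable* if $X$ and $Y$ are non-adjacent relative to $\mathbf V$ in every global model. We ask two questions:

1. Given one local structure, and the knowledge that an outside variable is an ancestor of one of its variables, exactly which edges can be removed?
2. When can all removable edges be found efficiently?

Section 2 reviews earlier approaches and fixes the representation. Section 3 answers the first question (Theorem 1) and gives a positive answer to the second for tree-like overlaps (Theorem 2). Section 4 shows that the problem becomes coNP-complete when any hypothesis of Theorem 2 is dropped (Theorem 3).

## 2 INTEGRATION STRATEGIES

One strategy is to list every global structure that fits the local ones. Tillman, Danks & Glymour (2008) gave a complete algorithm of this kind, also called ION. It was refined by Tillman & Spirtes (2011), whose method underlies the federated algorithm of Hahn *et al.* (2026). These algorithms can take superexponential time.

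A second strategy passes the constraints to a SAT or answer set solver (Triantafillou *et al.*, 2010; Hyttinen *et al.*, 2014; Triantafillou & Tsamardinos, 2015; Nair *et al.*, 2024). This is faster in practice, but gives neither a polynomial bound nor a graphical description of the removable edges.

We return to Danks's strategy of reading removals directly from the local graphs. An exhaustive search would find the same removals. What we add is their characterization, a polynomial running time, and matching hardness results. To our knowledge, no polynomial-time rule has previously been shown complete for such a class of overlaps in the presence of hidden variables. Integration is known to be expensive in general (see Nair *et al.*, 2024), but we know of no earlier hardness result for a single shared variable. Wang & Zhou (2026) prove hardness for a different task, orienting one graph under background knowledge.

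We use standard representations (Richardson & Spirtes, 2002; Zhang, 2008a). Every vertex counts as its own ancestor, and $An(\mathbf S)$ is the set of ancestors of $\mathbf S$. The *maximal ancestral graph* (MAG) of a DAG over $\mathbf O$ joins the pairs that are adjacent relative to $\mathbf O$. The edge is $A\to B$ if $A$ is an ancestor of $B$, and $A\leftrightarrow B$ if neither is an ancestor of the other. The MAG preserves ancestry within $\mathbf O$, and its m-separations are the d-separations within $\mathbf O$.

A *partial ancestral graph* (PAG) $P$ represents a Markov equivalence class of MAGs. It shows the edge marks common to the class, and a circle wherever the class disagrees. A *model* of $P$ is a DAG whose MAG is in the class. Our input is the PAG $P_i$ of each dataset. We need three further notions.

- $A$ is a *definite ancestor* of $B$ if it is an ancestor of $B$ in every model of $P$.
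- $A$ is a *potential ancestor* of $B$ if $A=B$, or some path from $A$ to $B$ in $P$ has no arrowhead pointing back towards $A$.
- An edge $A\to B$ of a MAG or PAG is *visible* if some vertex not adjacent to $B$ has an edge into $A$, or has a path into $A$ whose interior vertices are all colliders and parents of $B$.

Visibility is due to Zhang (2008b). It generalizes the fact that a Y structure excludes confounding (Mani *et al.*, 2006). An edge that is visible in a PAG is visible in each of its MAGs.

## 3 REMOVING EDGES ACROSS NETWORKS

### 3.1 The Screening Algorithm

Danks's rule needs $Y$ to be independent of $W$. Much less is enough. Let $W$ and $Y$ be distinct vertices of a PAG. Say that $Y$ is ***screened from*** $W$ if every edge between $Y$ and a potential ancestor of $W$ is a visible edge into $Y$. Since $W$ is its own potential ancestor, the condition covers any edge between $W$ and $Y$. All proofs are in the Appendix.

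**Theorem 1:** Let $P$ be a PAG over $\mathbf O$, and let $W,Y\in\mathbf O$ be distinct. The following are equivalent.

(a) $Y$ is screened from $W$.

(b) In every model of $P$, every ancestor $X\notin\mathbf O$ of $W$ is d-separated from $Y$ by $(\mathbf O\cap An(\{W,Y\}))\setminus\{Y\}$.

(c) In no model of $P$ is an ancestor $X\notin\mathbf O$ of $W$ adjacent to $Y$ relative to $\mathbf O\cup\{X\}$.

Thus no sound rule that uses only $P$ and the fact that $X$ is an ancestor of $W$ can remove more edges between $X$ and $\mathbf O\setminus\{W\}$. Danks's rule is a case in which screening holds vacuously.

**Corollary 1:** If $Y\perp\!\!\!\perp W\mid\mathbf S$ in $P$, and $\mathbf S$ contains no potential ancestor of $W$, then $Y$ is adjacent to no potential ancestor of $W$. In particular, $Y$ is screened from $W$.

Theorem 1 is step 3 of the following algorithm. Step 1 is from ION, and step 4 is Danks's rule for $\mathbf S=\varnothing$ applied at both ends.

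**Screening Algorithm**

*Input:* PAGs $P_1,\dots,P_n$.

*Output:* an undirected graph over $\mathbf V$.

1. Start from the complete graph, and delete each pair that is non-adjacent in some $P_i$.
2. Compute the definite ancestor relation of each $P_i$. Let $\preceq$ be the transitive closure of their union.
3. Whenever $Y$ is screened from $W$ in $P_i$, delete $X-Y$ for all $X\notin\mathbf V_i$ with $X\preceq W$.
4. Whenever $W$ and $W'$ are marginally independent in $P_i$, delete $X-Y$ for all $X\preceq W$ and $Y\preceq W'$.

Theorem 1 concerns one PAG at a time. We next ask whether a joint analysis of all the PAGs could remove more.

Form the bipartite graph that joins each dataset to its variables. Call the system *tree-like* if this graph is a tree. Both worked examples in Danks (2003) are tree-like. In such a system, if $X$ and $Y$ share no dataset, there is a unique path between them. After renumbering the datasets, it is

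$$X=W_0,\ D_1,\ W_1,\ \dots,\ W_{m-1},\ D_m,\ W_m=Y,\qquad m\ge2 .$$

Say that $X$ *leads to* $W_j$ if $W_{i-1}$ is a definite ancestor of $W_i$ in $P_i$ for all $1\le i\le j$. Define "$Y$ leads to $W_j$" symmetrically, from the other end. The pair $X,Y$ is ***converging*** if $X$ leads to $W_i$ and $Y$ leads to $W_j$ for some $1\le i,j\le m-1$ such that either

- $i=j$, or
- $j=i+1$ and $W_i,W_j$ are marginally dependent in $P_j$.

Pairs that share a dataset count as non-converging.

**Theorem 2:** The Screening Algorithm runs in polynomial time and, for arbitrary overlaps, deletes only removable edges. If the system is tree-like, then a global model exists, and the algorithm deletes every removable edge whose endpoints are not converging.

There is no restriction on the number of datasets, their sizes, the degrees of the graphs, or the hidden confounding.

**Corollary 2:** Suppose there are two datasets, with $\mathbf V_1\cap\mathbf V_2=\{W\}$. Let $X\in\mathbf V_1\setminus\{W\}$ and $Y\in\mathbf V_2\setminus\{W\}$. If neither is a definite ancestor of $W$, then $X-Y$ is not removable. If $X$ is one and $Y$ is not, then $X-Y$ is removable exactly when $Y$ is screened from $W$.

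### 3.2 Sample Run of the Screening Algorithm

Consider two datasets that share only $W$, with PAGs

$$P_1:\quad A\circ\!\!\to X_1\leftarrow\!\!\circ A',\qquad X_1\to X_2\to\dots\to X_k\to W,$$

$$P_2:\quad B\circ\!\!\to W\leftarrow\!\!\circ B',\qquad W\to Y_j\quad(1\le j\le k).$$

There are $(k+2)^2$ pairs that are never measured together, and the 2003 algorithm removes none of them. In $P_2$, the variable $W$ is adjacent to everything, and $B$ and $B'$ have no proper definite ancestors. Every set that separates $Y_j$ from another variable contains its potential ancestor $W$. Finally, the definite ancestors of variables in $\mathbf V_1$ all lie in $\mathbf V_1$.

However, each edge $W\to Y_j$ is visible, so $Y_j$ is screened from $W$. Each $X_i$ is a definite ancestor of $W$. Step 3 therefore deletes all $k^2$ edges $X_i-Y_j$. Informally, such an edge would confound $W$ and $Y_j$, which $P_2$ forbids. No pair here is converging, so by Theorem 2 each of the other $4k+4$ edges occurs in some global model.

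The original rule is therefore incomplete. It can remove nothing across datasets when almost all such edges are removable.

## 4 LIMITS OF EFFICIENT LEARNING

Theorem 2 excludes converging pairs, overlaps of two or more variables, and cycles of datasets. Each of these makes the problem hard on its own.

**Theorem 3:** Deciding whether $X-Y$ is removable is coNP-complete in each of the following settings.

(a) There are two datasets, they share one variable, and $X$ and $Y$ are both definite ancestors of it.

(b) There are two datasets, they share two variables, and $Y$ is a potential ancestor of neither.

(c) There are three datasets, each two share one variable, and $Y$ is a potential ancestor of no shared variable.

This holds even when a global model is guaranteed to exist, and all PAGs but one are fixed and have at most ten variables.

In (a), any two PAGs are compatible, so the difficulty does not come from checking consistency. It comes from a counting constraint. An edge between $X$ and $Y$ can force the variables of the small dataset to lie between two layers of the large one. All influence from $X$ on the later layer then passes through at most three variables. These are hidden from the large dataset, so each can feed only a clique of its PAG. The edge is therefore possible only if three cliques cover that layer.

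## 5 CONCLUSION

Screening is the exact condition under which ancestry learned elsewhere removes an edge, given one local structure. For tree-like systems it yields a polynomial-time algorithm that is complete on all non-converging pairs. For two datasets with one shared variable, Corollary 2 and Theorem 3(a) cover every case. The edge is never removable, is decided by screening, or is coNP-complete to decide, according as zero, one, or two of its endpoints are definite ancestors of the shared variable.

Two questions remain. First, we have treated only the absence of edges, and have not characterized their orientation or guaranteed presence. Second, our reductions use a densely confounded layer. We do not know whether converging pairs remain hard when the local graphs have bounded degree.

## Appendix

### Notation and cited results

Let $G$ be a DAG and $\mathbf O$ a set of its vertices. Let $hit_{\mathbf O}(H)$, the set of *first hits* of $H$, consist of those vertices that are the first $\mathbf O$-vertex on some directed path from $H$. Thus $hit_{\mathbf O}(H)=\{H\}$ if $H\in\mathbf O$.

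The *projection* $G[\mathbf O]$ has $A\to B$ if $G$ has a directed path from $A$ to $B$ with interior outside $\mathbf O$. It has $A\leftrightarrow B$ if $A$ and $B$ are distinct members of some $hit_{\mathbf O}(H)$. The *canonical DAG* of a mixed graph replaces each bidirected edge by a hidden common parent. Every MAG is the MAG of its canonical DAG.

We use the following published results.

**(F1)** Two vertices are adjacent relative to $\mathbf O$ iff they are joined by an *inducing path*: one on which every interior $\mathbf O$-vertex is a collider, and every collider is an ancestor of an endpoint. This holds iff their other ancestors in $\mathbf O$ do not d-separate them. An ancestral graph is a MAG iff no inducing path joins non-adjacent vertices (Verma & Pearl, 1990; Richardson & Spirtes, 2002).

**(F2)** Projection preserves ancestry and separation within $\mathbf O$. In $G[\mathbf O]$, a set $\mathbf S$ m-separates $A$ and $B$ iff it separates them in the following undirected graph: restrict to $An(\{A,B\}\cup\mathbf S)$, and turn each bidirected component, together with its parents, into a clique (Verma & Pearl, 1990; Richardson, 2003).

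**(F3)** A path $\langle C,Q_1,\dots,Q_k,B,Z\rangle$ with $k\ge1$ is *discriminating* for $B$ if $C$ and $Z$ are non-adjacent and each $Q_j$ is a collider and a parent of $Z$. Two MAGs are equivalent iff they have the same adjacencies and unshielded colliders, and agree on whether $B$ is a collider on each path that is discriminating for $B$ in both (Spirtes & Richardson, 1996). Equivalence can be tested, and the PAG of a MAG computed, in polynomial time (Ali *et al.*, 2009; Zhang, 2008a).

**(F4)** Any two equivalent MAGs are connected by a sequence of equivalent MAGs in which each step changes one edge from directed to bidirected, or back (Zhang & Spirtes, 2005, Theorem 3).

**(F5)** An edge $A\to B$ of a MAG $M$ is invisible iff $A$ and $B$ have a hidden common parent in some DAG whose MAG is $M$ (Zhang, 2008b, Lemmas 9 and 10).

**(F6)** For each vertex $B$ of a PAG $P$, one can construct in polynomial time a MAG $M$ in the class that has no arrowheads at $B$ beyond those of $P$. In $M$, each edge $B\circ\!\!-\!\!\circ Y$, $B\circ\!\!\to Y$, or non-visible $B\to Y$ of $P$ becomes an invisible edge $B\to Y$ (Zhang, 2008a, Theorem 2; Perković *et al.*, 2018, Lemmas 43 and 48).

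In the MAG of (F6), $B$ is an ancestor of every vertex of which it is a potential ancestor. Indeed, the witnessing path can be taken unshielded (Zhang, 2008a, Lemma B.1). In $M$ it leaves $B$ by a tail and has no collider, so it is directed.

### Proof of Theorem 1

**Lemma 1.1:** Let $G$ be a model of $P$. Suppose distinct vertices $B$ and $Y$ are joined in $G[\mathbf O]$ by a bidirected path lying in $An(\{B,Y\})$. Then they are adjacent in $P$, and their edge is not visible.

*Proof:* Give $B$ and $Y$ a new hidden common parent. The projection gains at most the edge $B\leftrightarrow Y$. Any ancestral set containing both vertices contains the whole path, so no ancestral set has its bidirected components changed. By (F2), the MAG is unchanged. The claim follows from (F1) and (F5). ∎

**Lemma 1.2:** Suppose $Y$ is neither screened from $W$ nor a definite ancestor of $W$. Then $P$ has a model in which $Y\notin An(W)$ and $Y$ shares a hidden parent with some $B\in\mathbf O\cap An(W)$.

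*Proof:* Suppose first that $Y$ is an ancestor of $W$ in some MAG of the class. By (F4), the class contains MAGs $M$ and $M'$ that differ in one edge, with $Y\in An(W)$ in $M$ but not in $M'$. That edge must be $A\to B$ in $M$ and $A\leftrightarrow B$ in $M'$.

Every parent of $A$ is adjacent to $B$, since otherwise $M'$ would have a new unshielded collider. As it is an ancestor of $B$ in $M$, it is a parent of $B$. Now a directed path from $Y$ to $W$ in $M$ must use $A\to B$. If $A\ne Y$, we could skip $A$ and obtain such a path in $M'$. Hence $A=Y$, and $B\in An(W)$ in $M'$. The canonical DAG of $M'$ is the required model.

Suppose instead that $Y$ is an ancestor of $W$ in no MAG of the class. Choose a potential ancestor $B$ of $W$ that is joined to $Y$ by an edge other than a visible $B\to Y$. Take the MAG of (F6) for $B$. There $B\in An(W)$, so the edge is not $Y\to B$. If it is $B\leftrightarrow Y$, use the canonical DAG. If it is $B\to Y$, it is invisible by (F6), and (F5) supplies the model. ∎

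**(a) implies (b).** First, $Y$ is not a potential ancestor of $W$, since the first edge of a witnessing path would violate screening. So $Y\notin An(W)$ in any model $G$.

Put $\mathbf A=An(\{W,Y\})$ and $\mathbf S=(\mathbf O\cap\mathbf A)\setminus\{Y\}$. Suppose a path from $Y$ to $X$ is d-connecting given $\mathbf S$. Each of its vertices is an ancestor of a collider or an endpoint, and so lies in $\mathbf A$. Hence its interior $\mathbf O$-vertices are in $\mathbf S$ and are colliders. Its first edge is into $Y$, because $Y$ has no child in $\mathbf A$.

We turn the path into a walk. At each collider $C\notin\mathbf O$, insert a detour $C\to\dots\to C'\leftarrow\dots\leftarrow C$, where $C'$ is the first $\mathbf O$-vertex on a directed path from $C$ to $\{W,Y\}$. At $X$, append a directed path towards $W$, stopping at its first $\mathbf O$-vertex.

On this walk, every edge at an $\mathbf O$-vertex points into that vertex, and no other vertex is a collider. So each stretch between successive $\mathbf O$-vertices has the form $\leftarrow\dots\leftarrow H\to\dots\to$ with $H\notin\mathbf O$. Successive $\mathbf O$-vertices are therefore equal or joined by a bidirected edge of $G[\mathbf O]$.

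These vertices all lie in $\mathbf A$, and the last lies in $An(W)$. Let $B$ be the first that lies in $An(W)$. Then $B\ne Y$, and the earlier ones are ancestors of $Y$. By Lemma 1.1, $B$ and $Y$ are joined in $P$ by an edge that is not visible. Since $B$ is a potential ancestor of $W$, this contradicts screening.

**(b) implies (c).** This is immediate.

**(c) implies (a).** Suppose $Y$ is not screened from $W$. If $Y$ is a definite ancestor of $W$, take any model and give $Y$ a new parent $X$. Otherwise let $X$ be the hidden parent from Lemma 1.2. In either case $X$ is an ancestor of $W$ and a parent of $Y$, so (c) fails. ■

### Proof of Corollary 1

Suppose a potential ancestor $B$ of $W$ is adjacent to $Y$. The MAG of (F6) has a directed path from $B$ to $W$, and this path avoids $\mathbf S$. If $Y$ lies on it, take the part from $Y$ onwards. Otherwise put the edge between $Y$ and $B$ in front of it. Either way we have a path from $Y$ to $W$ that has no collider and avoids $\mathbf S$, contradicting the independence. ■

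### Proof of Theorem 2

Step 2 needs a test for definite ancestry. Graphical criteria are studied by Roumpelaki *et al.* (2016) and Mooij & Claassen (2020). We need only some exact test, and include one to keep the proof self-contained.

**Lemma 2.1:** Whether $A$ is a definite ancestor of $W$ in $P$ can be decided in polynomial time.

*Proof:* For a MAG $M$ in the class, form $M^+$ by adding vertices $R_1,R_2,E_1,E_2,T$ and edges $W\to R_i\leftarrow E_i$ and $R_i\to T$. For each $C\in\mathbf O$, add $C\to T$ if $C\in An(W)$, and $C\leftrightarrow T$ otherwise. The result is ancestral.

It is also maximal. Neither $T$ nor $E_i$ can be interior to an inducing path. If $R_i$ were, the endpoints would be $E_i$ and $T$, and $W$ would be an interior non-collider. So all interior vertices lie in $\mathbf O$. The endpoints have edges into $\mathbf O$, and so lie in $\mathbf O\cup\{T\}$. They are adjacent, because $M$ is maximal and $T$ is adjacent to all of $\mathbf O$.

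Next, if $M$ and $N$ are equivalent, so are $M^+$ and $N^+$. Their adjacencies agree. An unshielded triple that uses a new vertex is centred at a new vertex or uses an edge $W\to R_i$, so it has the same status in both. Consider a path $\langle C,Q_1,\dots,Q_k,B,Z\rangle$ that is discriminating in both. Since $Z$ has a parent, there are three cases.

- If $Z\in\mathbf O$, then $C$ and all $Q_j$ lie in $\mathbf O$. Either $B\in\mathbf O$ and the path lies in $M$ and $N$, or $B=T$ is a collider in both.
- If $Z=R_i$, then $Q_k=W$. No neighbor of $R_i$ has an edge into $W$, so this is impossible.
- If $Z=T$, then $C=E_i$, $Q_1=R_i$ and $B=W$, which is a non-collider in both.

So (F3) gives the equivalence.

In every MAG equivalent to $M^+$, the unshielded triples force $R_1\to T$ and $R_2\to T$, and force $W\to R_i$ for some $i$. Hence $W\in An(T)$. The canonical DAG of such a MAG is a model of $P$, since $\mathbf O$ is an ancestral set of $M^+$. So if $A$ is a definite ancestor of $W$, every such MAG has $A\to T$. If it is not, then some $N^+$ has $A\leftrightarrow T$. It therefore suffices to compute the PAG of $M^+$ and inspect one mark. ∎

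**Running time and soundness.** Lemma 2.1 handles step 2. Potential ancestry, visibility and marginal independence are reachability tests, the last in any one MAG of the class.

If $X\preceq W$, then $X$ is an ancestor of $W$ in every global model. Step 1 is clearly sound, and step 3 is sound by Theorem 1(b). In step 4, $W$ and $W'$ have no common ancestor. Hence neither do $X$ and $Y$, and the empty set d-separates them.

**Gluing.** If two DAGs share exactly one vertex, their union is a DAG. Its projection onto the vertices of either one is that DAG, because a path cannot leave it and return.

In a tree-like system, choose models $G_i$ of the $P_i$ whose hidden vertices are distinct and lie outside $\mathbf V$. They can be attached one at a time, each at a single vertex, so their union is a global model. An inducing path in $G_i$ remains inducing relative to $\mathbf V$. Hence a pair that is adjacent in some $P_i$ is not removable. This settles pairs that share a dataset.

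**Completeness.** Let $X,Y$ be a non-converging pair that share no dataset, with path $W_0,D_1,\dots,D_m,W_m$. To show that $X-Y$ is not removable, it suffices to find a common model of $P_1,\dots,P_m$ in which $X$ and $Y$ are joined by an edge or have a hidden common parent. The other datasets can then be glued on.

Let $p$ be the largest $j\le m-1$ such that $X$ leads to $W_j$. Let $q$ be the smallest $j\ge1$ such that $Y$ leads to $W_j$. Acyclicity gives $p\le q$, and $p=q$ would make the pair converging. Three cases remain.

*Case 1: $q\ge p+2$.* By the choice of $p$ and $q$, we can choose $G_{p+1}$ with $W_p\notin An(W_{p+1})$, and $G_q$ with $W_q\notin An(W_{q-1})$. These are models of different datasets. Choose the other models freely, glue $G_1,\dots,G_m$, and add a hidden common parent $H$ of $X$ and $Y$.

Now $X$ is an ancestor of $W_j$ only if $j\le p$, and $Y$ is an ancestor of $W_j$ only if $j\ge q$. Project onto the vertices of any $G_j$. No directed path leaves $G_j$ and returns. The only outside vertex that could have two first hits is $H$, and these would be $W_{j-1}$ and $W_j$. That would require $j-1\le p$ and $j\ge q$, which is impossible. So the projection is $G_j$, and $X-Y$ is not removable.

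*Case 2: $q=p+1$, with $p\ge1$ and $q\le m-1$.* Since the pair is not converging, $W_p$ and $W_q$ are marginally independent. Step 4 deletes the edge.

*Case 3: $q=p+1$, with $p=0$ or $q=m$.* By symmetry assume $q=m$, and put $W=W_{m-1}$. Then $X\preceq W$, and $Y$ is not a definite ancestor of $W$ in $P_m$. If $Y$ is screened from $W$, step 3 deletes the edge.

Otherwise, take the model $G''$ of $P_m$ and the vertex $B$ given by Lemma 1.2. Let $G'$ be a glued model of $P_1,\dots,P_{m-1}$, sharing only $W$ with $G''$. Form their union, and make these changes:

- redirect the edges of $G'$ that point into $W$ to a new hidden vertex $W^-$;
- add the edges $W^-\to B$ and $X\to Y$.

The result is acyclic. To see this, list the proper $G'$-ancestors of $W$ (which include $X$), then $W^-$, then $G''$, then the rest of $G'$. All edges between these four parts point forwards.

Project onto the vertices of $G'$. The only exit from $G''$ is through $W$, so an outside vertex has no first hit other than $W$. The vertex $W^-$ reaches $W$, through $B$, while $Y$ does not. So this projection is $G'$.

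Project onto $\mathbf V_m$. No directed path leaves $G''$ and returns, and every vertex outside $G''$ has its first hits in $\{B,Y\}$. The edge $B\leftrightarrow Y$ is already in $G''[\mathbf V_m]$. So this projection is $G''[\mathbf V_m]$.

We have a common model containing $X\to Y$, so the edge is not removable. ■

Corollary 2 consists of Cases 1 and 3 with $m=2$. ■

### Proof of Theorem 3

**Membership in coNP.** Suppose $X$ and $Y$ are adjacent in a global model $G$. The canonical DAG of $G[\mathbf V]$ is then a global model of polynomial size in which they are adjacent. By (F1), (F3) and (F6), both properties can be checked in polynomial time.

**Layered graphs.** A *layer* is a nonempty set of vertices with some bidirected edges among them. Given disjoint layers with $\mathbf L_r=\{W\}$, define the graph $[\mathbf L_1,\dots,\mathbf L_r]$ as follows. Add a layer $\mathbf L_0$ of two new, non-adjacent *sources*. Then add every directed edge from $\mathbf L_j$ to $\mathbf L_{j+1}$, for $0\le j<r$. Different datasets will always have different sources.

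This graph is a MAG. It is clearly ancestral. If all interior vertices of a path are colliders, they lie in one layer and the endpoints lie in no later layer. So no interior vertex is an ancestor of an endpoint.

Call a layer *rigid* if, for every ordered pair $(A,B)$ of adjacent vertices in it, some third vertex of the layer is adjacent to $A$ but not to $B$. Layers without edges are rigid. Let $\theta(\mathbf L)$ be the least number of cliques that cover $\mathbf L$.

**Lemma 3.1:** Let $G$ be any model of the PAG of $[\mathbf L_1,\dots,\mathbf L_r]$, let $\mathbf O$ be the vertex set of that PAG, and let $j\ge1$.

(i) Each vertex of $\mathbf L_j$ is an ancestor of every vertex in a later layer, and of none in an earlier layer.

(ii) Each set $hit_{\mathbf O}(H)$ is a clique of the PAG, and lies within one layer or within $\mathbf L_0\cup\mathbf L_1$.

(iii) Every directed path from $An(\mathbf L_j)$ to $W$ meets $\mathbf L_j$.

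(iv) If $\mathbf L_{j+1}$ is rigid, then $G[\mathbf O]$ contains $A\to B$ for all $A\in\mathbf L_j$ and $B\in\mathbf L_{j+1}$.

(v) If $X,Y\in An(W)\setminus\mathbf L_j$ are adjacent relative to some $\mathbf V\supseteq\mathbf O$, then both or neither lie in $An(\mathbf L_j)$.

*Proof:* The sources form an unshielded collider at each vertex of $\mathbf L_1$. Any triple running through three consecutive layers is an unshielded non-collider. By induction, all edges from $\mathbf L_j$ to $\mathbf L_{j+1}$ with $j\ge1$ are directed and visible in the PAG. This gives (i), and Lemma 1.1 then gives (ii).

For (iii), let $H\in An(\mathbf L_j)$. By (i), some first hit of $H$ lies in a layer of index at most $j$. By (ii), they all do. Successive $\mathbf O$-vertices on a directed path are adjacent in the PAG, so a path from $H$ to $W$ cannot skip $\mathbf L_j$.

For (iv), each arrowhead inside a rigid layer belongs to an unshielded collider. So the edges of that layer are bidirected in the PAG, and by (i) no vertex of the layer is an ancestor of another. Hence, in $G[\mathbf O]$, the neighbors of $B$ within $An(B)$ lie in $\mathbf L_j$. By (ii), they are joined to $B$ only by directed edges. Since $A\in An(B)$, the parents of $B$ would m-separate $A$ from $B$ if $A$ were not among them. But $A$ and $B$ are adjacent.

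For (v), take an inducing path between $X$ and $Y$. All its vertices lie in $An(W)$. If exactly one endpoint is in $An(\mathbf L_j)$, the path has an edge $H\to H'$ with $H\in An(\mathbf L_j)$ and $H'\notin An(\mathbf L_j)$. Extend this edge to a directed path ending at $W$. By (iii), $H\in\mathbf L_j$. Then $H$ is an interior non-collider that belongs to $\mathbf V$, a contradiction. ∎

**Lemma 3.2:** Let $G$ be a common model of two layered graphs, over $\mathbf O$ and $\mathbf O'$, with the same last layer $\{W\}$. Let $\mathbf K$ be a non-source layer of the second that is disjoint from $\mathbf O$. Let $\mathbf L_j,\mathbf L_{j+1}$ be layers of the first, with $j\ge1$ and $\mathbf L_{j+1}$ rigid. Suppose that some $A\in\mathbf L_j$ lies in $An(\mathbf K)$, while $\mathbf L_{j+1}$ is disjoint from $An(\mathbf K)$. Then $\theta(\mathbf L_{j+1})\le|\mathbf K|$. If $A\notin\mathbf O'$, then also $\theta(\mathbf L_{j+1})\le|hit_{\mathbf O'}(A)|$.

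*Proof:* Let $B\in\mathbf L_{j+1}$. By (iv), there is a directed path from $A$ to $B$ with interior outside $\mathbf O$. Extend it to $W$. By (iii) it meets $\mathbf K$, and it must do so strictly between $A$ and $B$. So $B\in hit_{\mathbf O}(C)$ for some $C\in\mathbf K$. These sets are cliques by (ii), which gives the first bound.

For the second bound, take $C$ to be the first $\mathbf O'$-vertex on the path. It too lies strictly between $A$ and $B$, and it belongs to $hit_{\mathbf O'}(A)$. ∎

**The source problem.** We reduce from 3-colorability, which is NP-complete (Garey *et al.*, 1976). Given a nonempty graph, attach to each vertex a triangle that uses two new vertices. Call the result $\Gamma$. It is 3-colorable iff the original graph is, and any 3-coloring of it uses all three colors.

Let $\mathbf U$ be the layer on the vertices of $\Gamma$ that has $A\leftrightarrow B$ iff $A$ and $B$ are non-adjacent in $\Gamma$. Then $\theta(\mathbf U)\le3$ iff $\Gamma$ is 3-colorable.

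The layer $\mathbf U$ is rigid. Given $A\leftrightarrow B$, choose a new vertex $C\ne B$ in the attached triangle that contains $B$. In $\Gamma$, $C$ is adjacent to $B$ and has no neighbor outside this triangle, while $A$ lies outside it. So in $\mathbf U$, $C$ is adjacent to $A$ but not to $B$.

Let $\mathbf I$ and $\mathbf I'$ be layers of four vertices with no edges, so that $\theta(\mathbf I)=\theta(\mathbf I')=4$. In each setting we show that $X-Y$ is not removable iff $\Gamma$ is 3-colorable. We specify the inputs as MAGs, whose PAGs can be computed by (F3).

**Setting (a).** Let $\mathbf K$ consist of two bidirected triangles $K_1K_2K_3$ and $K_1'K_2'K_3'$, together with the edges $K_i\leftrightarrow K_i'$. This layer is rigid, and its cliques have at most three vertices. Take

$$M_1=[\{X\leftrightarrow X'\},\mathbf U,\mathbf I,\mathbf I',\{W\}],\qquad M_2=[\{Y\},\mathbf K,\{W\}].$$

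They share only $W$, and $M_2$ has ten vertices. A global model exists by Theorem 2. By (i), $X$ and $Y$ are definite ancestors of $W$.

Suppose $\Gamma$ is 3-colorable. Start with the canonical DAG of the part of $M_1$ from $\mathbf U$ onwards, and add:

- edges from all four sources to $Y$, and the edges $Y\to X$ and $Y\to X'$;
- the edges $X\to K_i$ and $X'\to K_i'$, for each $i$;
- edges from $K_i$ and from $K_i'$ to every vertex of color $i$;
- a hidden common parent of $K_i$ and $K_i'$, for each $i$.

Each color class is a nonempty clique of $\mathbf U$. So the projections onto $\mathbf V_1$ and $\mathbf V_2$ are exactly $M_1$ and $M_2$. This global model contains $Y\to X$.

Conversely, suppose $X$ and $Y$ are adjacent in a global model. Since $Y\in An(\mathbf K)$ and $X\in An(\mathbf U)$, (v) gives

$$X\in An(\mathbf K),\qquad Y\in An(\mathbf U).$$

Let $\mathbf L$ be the first layer of $M_1$ after $\{X,X'\}$ that is disjoint from $An(\mathbf K)$. It exists because $W\notin An(\mathbf K)$. By (ii), every set of first hits in $\mathbf V_2$ has at most three members. So Lemma 3.2 gives $\theta(\mathbf L)\le3$, and $\mathbf L$ is $\mathbf U$ or $\{W\}$. If it is $\mathbf U$, then $\Gamma$ is 3-colorable. It remains to exclude $\mathbf L=\{W\}$.

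In that case $\mathbf I'$ meets $An(\mathbf K)$, so $\mathbf I\subseteq An(\mathbf K)$. We claim that $\mathbf K$ is disjoint from $An(\mathbf I)$. By (iv), each $C\in\mathbf K$ has a directed path to $W$ with no other vertex in $\mathbf K$. If $C\in An(\mathbf I)$, this path meets $\mathbf I$ by (iii). Its remainder then runs from $An(\mathbf K)$ to $W$ and avoids $\mathbf K$, contradicting (iii). This proves the claim.

For each $C\in\mathbf K$, (iv) gives a directed path from $Y$ to $C$ with interior outside $\mathbf V_2$. Extend it to $W$. Since $Y\in An(\mathbf U)\subseteq An(\mathbf I)$, it meets both $\mathbf U$ and $\mathbf I$. By the claim, it does so before $C$. Hence $C\in hit_{\mathbf V_2}(J)$ for some $J\in\mathbf I$. Also, some $A\in\mathbf U$ is a proper descendant of $Y$. Fix one such $A$.

For every $J\in\mathbf I$ there is a directed path from $A$ to $J$. Its vertices are proper descendants of $Y$ and ancestors of $\mathbf I$, so none is in $\mathbf V_2$. Therefore $\mathbf K\subseteq hit_{\mathbf V_2}(A)$. This contradicts (ii), because $\mathbf K$ is not a clique.

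**Settings (b) and (c).** Now let $\mathbf K$ be a single bidirected triangle $K_1K_2K_3$, and let $X$ be any vertex of $\mathbf U$. In both settings take

$$M_1=[\{R\},\mathbf I,\mathbf U,\mathbf I',\{W\}].$$

For (b), let $M_2$ be $[\{R\},\mathbf K,\{W\}]$ extended by $Z\to Y\leftrightarrow W$. The shared variables are $R$ and $W$.

For (c), let $M_2$ be $[\mathbf K,\{W\}]$ with the same extension, and let $M_3=[\{R\},\{K_1\}]$. The shared variables are $R$, $K_1$ and $W$.

The extended graphs are MAGs, since $Y$ and $W$ have no children. Their layered parts are ancestral sets, so Lemmas 3.1 and 3.2 apply to those parts. As $Y$ is an unshielded collider between its only two neighbors, it is a potential ancestor of no other variable.

A global model always exists. Point all sources to $R$. Join consecutive sets in the sequence $\{R\},\mathbf I,\mathbf U,\mathbf I',\mathbf K,\{W\}$ by all forward edges. Add $Z\to Y$, and add hidden common parents for $Y\leftrightarrow W$ and for the edges of $\mathbf U$. The projections are the given MAGs.

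If $\Gamma$ is 3-colorable, use the sequence $\{R\},\mathbf I,\mathbf K,\mathbf U,\mathbf I',\{W\}$ instead, but point $K_i$ only to the vertices of color $i$. Replace the hidden common parent of $Y$ and $W$ by one of $Y$ and $X$. The projections are again the given MAGs, and now $X$ and $Y$ are adjacent.

Conversely, suppose $X$ and $Y$ are adjacent in a global model. By $M_2$, $Y$ has no common ancestor with any vertex of $\mathbf K$. Adjacent variables do have a common ancestor, so $X\notin An(\mathbf K)$. By (i), $\mathbf I'$ is then disjoint from $An(\mathbf K)$.

On the other hand, $R\in An(\mathbf K)$, by $M_2$ in (b) and by $M_3$ in (c). So the first layer after $\{R\}$ that is disjoint from $An(\mathbf K)$ is $\mathbf I$, $\mathbf U$ or $\mathbf I'$. By Lemma 3.2, three cliques cover it. It must therefore be $\mathbf U$, and $\Gamma$ is 3-colorable. ■
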